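# Conservative Exploration with an Unknown Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative agent must at all times earn at least a fraction $1-\alpha$ of what a baseline policy would have earned. In average-reward Markov decision processes (MDPs), the existing guarantee assumes ergodicity and exact knowledge of the baseline's gain and bias. We give an algorithm that needs neither and is conservative on every finite MDP. If the baseline has positive gain and induces an irreducible chain, its regret is the unconstrained minimax rate plus a term that is polylogarithmic in the horizon $T$. For fixed numbers of states and actions, baseline gain bounded below, bias spans at most $H$ and baseline hitting times at most $B$, we obtain regret

$$\widetilde O\Big(\sqrt{HT}+H/\alpha+(HB^2/\alpha^2)^{1/3}+B\Big).$$

A four-state construction shows that all four terms are necessary.

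## 1 Introduction

A learning agent often replaces a policy that already works, and its owner wants assurance that learning will not cost much relative to that policy. Offline, this is the problem of safe policy improvement (Thomas et al., 2015; Laroche et al., 2019). Online, it is known as conservative exploration.

Wu et al. (2016) showed that in multi-armed bandits the constraint has an additive price of order $1/\alpha$, whether or not the baseline's mean is known. Kazerouni et al. (2017) treated linear bandits. Yang et al. (2022) gave a reduction with matching lower bounds that covers finite-horizon tabular MDPs. In all these problems the system restarts, so the cost of one mistake has a known bound.

Garcelon et al. (2020) introduced the average-reward problem, which has no restarts. Their algorithm CUCRL2 assumes an ergodic MDP and is given the gain $g$ and bias $h$ of the baseline. Its regret is that of UCRL2, $\widetilde O(DS\sqrt{AT})$, plus a fluctuation term and the cost of

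$$\widetilde O\Big(\frac{\Upsilon\sqrt{SAT}}{\alpha g}+\frac{\Upsilon^2S^2A}{(\alpha g)^2}\Big)\tag{1}$$

baseline steps. Here $D$ is the diameter and $\Upsilon$ is the largest hitting time under any policy. They sketch a variant for unknown $(g,h)$ without analyzing it. They also ask whether ergodicity and $\Upsilon$ are necessary, and whether a model-free algorithm can be conservative with $\widetilde O(\sqrt T)$ regret.

Removing the knowledge of $h$ raises a difficulty that bandits do not have. The span of $h$ bounds what is lost when the baseline takes over from a bad state. An agent that does not know the span cannot tell how much reward to save before its first experiment.

This paper determines the cost of that uncertainty.

- **Safety.** Our algorithm is conservative on every finite MDP, with no prior knowledge (Thm. 1). It satisfies the condition enforced by CUCRL2. It also satisfies the condition in expectation, which Garcelon et al. set aside as uncheckable.
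- **Regret.** The leading term becomes $\widetilde O(\sqrt{(1+sp(h^\star))SAT})$, with no $1/\alpha$ factor, and the number of baseline steps is polylogarithmic in $T$ (Thm. 2). For the condition in expectation, the algorithm can be model-free.
- **Optimality.** An unknown baseline adds two terms to the regret: its hitting time, and a term of order $\alpha^{-2/3}$. Both are unavoidable (Thm. 3), in contrast with bandits.

We use several known ideas. Funding a black-box learner with baseline plays, and the calculation of the budget it needs, come from Wu et al. (2016) and Yang et al. (2022). Our evaluation of the baseline is regenerative (Crane and Iglehart, 1975). It is related to stopping rules for unknown chains (Lovász and Winkler, 1995; Propp and Wilson, 1998) and to empirical mixing-time intervals (Hsu et al., 2015). Bias differences were estimated from path segments by Zhang and Ji (2019) and Boone and Zhang (2024). Tuynman et al. (2024) showed that bias spans are hard to estimate. Our unconstrained learners are those of Zamir et al. (2026) and Zhang and Xie (2023).

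Sec. 3 states the two conditions, Sec. 4 gives the algorithm and its guarantees, and Sec. 5 gives the lower bound. The appendices contain the remaining proofs.

## 2 Preliminaries

Let $M=(\mathcal S,\mathcal A,p,r)$ have $S\ge2$ states, $A$ actions, random rewards in $[0,1]$ and initial state $s_1=o$. At step $t$ the agent selects a decision rule $\pi_t:\mathcal S\to P(\mathcal A)$ from its history and draws $a_t\sim\pi_t(\cdot|s_t)$. It knows $\mathcal S$ and $\mathcal A$ and can execute a stationary baseline $\pi_b$.

The following assumption is needed only for regret bounds.

**Assumption 1.** The chain induced by $\pi_b$ is irreducible and has gain $g>0$.

Irreducibility holds in every ergodic MDP. It also holds in every communicating MDP if $\pi_b$ gives positive probability to all actions. Periodic chains are allowed.

Let $h$ be the bias of $\pi_b$, and let $(g^\star,h^\star)$ solve the optimality equation

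$$g^\star+h^\star(s)=\max_a\{r(s,a)+p(\cdot|s,a)^\top h^\star\}.$$

Write $\mathbb E_x$ for expectation under $\pi_b$ from $x$, and $\tau_y$ for the number of steps needed to reach $y$. With $sp(v)=\max v-\min v$, define

$$H_b=1+sp(h),\quad H_\star=1+sp(h^\star),\quad \Upsilon_b=\max_{x,y}\mathbb E_x\tau_y,\quad \Delta=g^\star-g,\quad \varepsilon=\Delta+\alpha g\le1.$$

We have $D\le\Upsilon_b\le\Upsilon$, and $\Upsilon$ may be infinite. Optional stopping gives

$$h(x)-h(y)=\mathbb E_x\sum_{i\le\tau_y}(r_i-g),\qquad sp(h)\le g\Upsilon_b,\qquad sp(h^\star)\le\Upsilon_b.\tag{2}$$

**Exploration in RL.** The regret is $R(T)=Tg^\star-\sum_{t\le T}r_t$. Without constraints, its minimax rate is $\sqrt{sp(h^\star)SAT}$ up to logarithms (Jaksch et al., 2010; Boone and Zhang, 2024). The notation $\widetilde O$ hides polylogarithmic factors in $S,A,T,1/\alpha$ and $1/\delta$.

## 3 Conservative Exploration in RL

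Fix $\alpha,\delta\in(0,1)$. For a fixed sequence $\mu$ of decision rules, let $V_t(\mu)$ be its expected reward over $t$ steps from $o$. Let $V_t^b$ be the same quantity for $\pi_b$.

**Condition in expectation.** Condition (6) of Garcelon et al. (2020) is

$$\forall t,\qquad \mathbb E\sum_{i\le t}r_i\ge(1-\alpha)V^b_t.\tag{E}$$

It averages over all executions of the algorithm and allows no failure probability.

**Condition with conditional expectation.** Their condition (7), which CUCRL2 enforces, concerns the sequence $\mu=(\pi_1,\pi_2,\dots)$ that the algorithm selected:

$$\mathbb P\big(\forall t,\ V_t(\mu)\ge(1-\alpha)V^b_t\big)\ge1-\delta.\tag{C}$$

To analyze it, we introduce a *ghost* trajectory $(s_i',a_i',r_i')$. The ghost starts at $o$, follows $\mu$ with independent randomness, and is never observed. If $\mathcal G$ is the entire real history, then $V_t(\mu)=\mathbb E[\sum_{i\le t}r_i'\mid\mathcal G]$.

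**A margin for both conditions.** Suppose Asm. 1 holds. Let $\mathcal X$ be a predictable set of steps outside which $\pi_i=\pi_b$. Define

$$\chi_i=r_i-g+h(s_{i+1})-h(s_i),\qquad \Psi_t=\frac{\alpha gt}{2}+\sum_{i\le t,\ i\in\mathcal X}\chi_i.$$

Define $\Psi_t'$ in the same way from the ghost, with the same set $\mathcal X$. Outside $\mathcal X$, $\chi_i$ has conditional mean zero. Telescoping therefore gives

$$\mathbb E\sum_{i\le t}r_i\ge(1-\alpha/2)gt-sp(h)+\mathbb E\Psi_t,\qquad V_t^b\le gt+sp(h).$$

The first inequality also holds for the ghost, conditionally on $\mathcal G$. For $t\ge t_0:=8H_b/(\alpha g)$ we have $sp(h)\le\alpha gt/8$, and hence

$$\mathbb E\Psi_t\ge0\ \Rightarrow\ \mathbb E\sum_{i\le t}r_i\ge\big(1-\tfrac34\alpha\big)V_t^b,\qquad \mathbb E[\Psi'_t|\mathcal G]\ge0\ \Rightarrow\ V_t(\mu)\ge\big(1-\tfrac34\alpha\big)V_t^b.\tag{3}$$

The algorithm must keep these margins nonnegative without knowing $g$ or $h$.

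## 4 Conservative Exploration by Regenerative Tours

Our algorithm, CERT, alternates between evaluating the baseline and running an unconstrained learner $\mathfrak B$. Each fresh copy of $\mathfrak B$ receives a failure probability $e^{-L}$ and a time scale $\hat\theta$, which it may ignore.

CERT has two modes. The *direct* mode accepts any learner and enforces (E). The *audited* mode enforces both (E) and (C). It needs a known nondecreasing function $K$ such that $\mathfrak B$ always changes its decision rule fewer than $K(u)$ times in $u$ steps.

Let $L_{k,n}=\lceil\ln(100Sk^2(n+1)^2/(\alpha\delta))\rceil$. Summing over $k=2,4,8,\dots$ and $n\ge0$ gives

$$\sum_{k,n}6Sk\,e^{-L_{k,n}}\le\alpha\delta/10.\tag{4}$$

> **Figure 1: CERT.**
>
> **Input:** $\pi_b$, $\alpha$, $\delta$, $\mathcal S$, $\mathcal A$, $\mathfrak B$.
>
> **For** each power of two $k\ge14400\,L_{k,0}$, in increasing order, run phase $k$:
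>
> 1. Follow $\pi_b$ until the state is $o$. Compute a certificate $(\hat g,\omega,\hat\theta,\hat H)$ from $2k$ tours, with $L=L_{k,0}$ (Step 1 below).
> 2. Set the target rate $\rho=(1-\alpha/2)\min\{1,\hat g+\omega\}$ and the budget $b=\alpha\hat gk\hat\theta/4$.
> 3. If $2\omega>\hat g$ or $4\hat H>b$, end the phase.
> 4. *Direct mode:* run a fresh copy of $\mathfrak B$ until its sum of $r_i-\rho$ falls below $-b/2$.
>
>    *Audited mode:* for $n=0,1,\dots$, play a round with stake $w=2^nb$ and $L=L_{k,n}$ (Step 2 below), until a round is lost.

CERT does not use $T$. Apart from the memory of $\mathfrak B$, it stores $O(S)$ numbers.

### 4.1 Algorithmic Conservative Condition

**Step 1: Certifying the baseline.** A *tour from $x$* follows $\pi_b$ from $x$. It stops at the first moment when every state has been visited, the collected reward is at least $1$, and the current state is $o$. Unless stated otherwise, tours start at $o$, so successive tours are i.i.d. Let $\tau$ be the length of a tour and $\theta=\mathbb E\tau$.

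For $c\in[0,1]$, let $W_c$ be the maximum of $|\sum_{i\in I}(r_i-c)|$ over all intervals $I$ of steps in a tour. Let $\sigma_c=1+\mathbb EW_c$.

The first $k$ tours give their mean length $\hat\theta$ and their total reward divided by their total length, $\hat g$. The next $k$ tours give:

- $\hat\sigma$, the average of $1+W_{\hat g}$;
- for each state $x$, the average $\hat z(x)$ of $\sum_{i\le\tau_x}(r_i-\hat g)$.

With $\beta=30\sqrt{L/k}\le1/4$, we set

$$\omega=2\beta\hat\sigma/\hat\theta,\qquad \hat H=1+sp(\hat z)+12\beta\hat\sigma.$$

**Lemma 1.** *Under Asm. 1, $\Upsilon_b/2\le\theta\le(3+\ln S)\Upsilon_b+2/g$ and $\sigma_g\le8\sqrt{H_bg\theta}$. With probability at least $1-6Se^{-L}$, the $2k$ tours take at most $3k\theta$ steps and*

$$|\hat\theta-\theta|\le\theta/4,\qquad|\hat g-g|\le\omega\le5\beta\sigma_g/\theta,\qquad H_b\le\hat H\le H_b+40\beta\sigma_g.$$

We call such a certificate *valid*. The lemma explains the exponent $2/3$. After $t\approx k\theta$ steps, $\hat H$ exceeds $H_b$ by about $\theta\sqrt{H_bg/t}$, while the budget is about $\alpha gt$. These two quantities meet at $t=(H_b\theta^2/(\alpha^2g))^{1/3}$.

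**Step 2: Auditing the selected policies.** Good observed rewards do not imply (C), because the ghost may be in a region where the learner's rules are poor. We therefore insert baseline stretches that give both trajectories nearly the same state distribution.

A *reset* follows $\pi_b$ for $U_1+\dots+U_L$ steps, where the $U_j$ are independent and uniform on $\{1,\dots,\lceil8\hat\theta\rceil\}$. A *round with stake $w$* uses the parameters

$$N=\Big\lfloor\min\Big\{k,\frac b{4\hat H}\Big\}\Big\rfloor,\quad \bar u=\frac{72w}{\alpha\hat g},\quad K=K(\bar u+w),\quad \ell=\Big\lfloor\frac{w}{300(K+L)}\Big\rfloor.$$

If $\ell<L$, the round is lost at once. Otherwise, set $q=L/\ell$, start a fresh copy of $\mathfrak B$, and repeat the following for $m=1,2,\dots$

1. Perform a reset. If $m>1$, report the resulting state to $\mathfrak B$ as the outcome of its last action.
2. Draw an independent geometric variable $G\ge1$ with mean $1/q$. Run $\mathfrak B$ for a *segment* of $\ell_m=\min\{G,\ell\}$ steps. Let $X_m$ be the sum of $r_i-\rho$ over the segment.
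3. Compute the score $Z_m=\sum_{j\le m}\big(X_j-X_j^2/(4\ell)\big)$.
4. The round is *won* if $Z_m\ge2w$. Otherwise it is *lost* if $Z_m<-w/4$, if $m=N$, or if $\sum_{j\le m}\ell_j\ge\bar u$.

Let $X_j'$ be the ghost's counterpart of $X_j$. The quadratic penalty makes the score a lower confidence bound on the ghost's performance.

**Lemma 2.** *In a round played with a valid certificate, with probability at least $1-e^{-L}$,*

$$\forall m,\qquad\sum_{j\le m}\mathbb E[X_j'\mid\mathcal G]\ge Z_m-w/4.$$

**Theorem 1.** *On every finite MDP and for every baseline, CERT satisfies (E) in both modes. In audited mode it also satisfies (C). No regret guarantee is required of $\mathfrak B$.*

*Proof.* If Asm. 1 fails, the first tour almost surely never ends. Then $\pi_t=\pi_b$ for all $t$, and both conditions hold. Assume Asm. 1 from now on, and let $\mathcal X$ be the set of steps played by $\mathfrak B$.

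Consider a phase with a valid certificate that passes the test in line 3. Then $\hat g\le2g$, so its first $k$ tours increase $\Psi$ by $\alpha gk\hat\theta/2\ge b\ge4H_b$. In particular, $\mathfrak B$ starts after time $t_0$. Since $\rho\ge(1-\alpha/2)g$, any interval of learner steps changes $\Psi$ by at least $\sum(r_i-\rho)-sp(h)$. The same statements hold for $\Psi'$.

In direct mode, the run therefore lowers $\Psi$ by at most $b/2+1+sp(h)\le b$.

In audited mode, every score in a round is at least $-w/4-5\ell/4$. An unfinished segment costs at most $\ell$, and the span terms cost at most $N\hat H\le w/4$. We have $\sum_{j\le m}X_j\ge Z_m$, and Lem. 2 gives the same inequality for the ghost up to $w/4$. So at any time in the round, the margin has fallen by at most $3w/4+9\ell/4\le w$. A won round raises it by at least $2w-w/2\ge w$. By induction, each round begins with a margin of at least its stake.

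Thus, as long as the certificates are valid, $\Psi_t\ge0$. If the events of Lem. 2 also hold, then $\mathbb E[\Psi'_t|\mathcal G]\ge0$. Only $\pi_b$ is played up to time $t_0$, so (3) and (4) prove (C).

For (E), let $\upsilon$ be the time at which the first invalid certificate is completed. By (4), $\mathbb P(\upsilon<\infty)\le\alpha/4$. Consider the process that follows CERT until $\upsilon$ and follows $\pi_b$ afterwards. Its margin is never negative and it plays $\pi_b$ up to time $t_0$. Its expected reward by any time $t$ is therefore at least $(1-\frac34\alpha)V_t^b$. Tours end in $o$, so the part collected after $\upsilon$ has expectation at most $\mathbb P(\upsilon<t)V_t^b\le\alpha V_t^b/4$. CERT collects the remaining part, and rewards are nonnegative. ∎

### 4.2 Regret Guarantees

Fix $T$ and let $\bar L=L_{T,T}$. We say that $\mathfrak B$ has *rate* $(\xi,\zeta)$ if, with probability at least $1-e^{-L}$, its regret after $u$ steps is at most $\xi\sqrt u+\zeta$ for all $u\le T$. This is required for all $L\le\bar L$, all $\hat\theta\in[3\theta/4,5\theta/4]$ and all initial states.

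In direct mode, the rate is needed only on $M$. In audited mode, it is needed on every communicating MDP over $\mathcal S\times\mathcal A$ whose optimality equation has a solution of span at most $2H_\star$.

**Theorem 2.** *Suppose Asm. 1 holds and $\mathfrak B$ has rate $(\xi,\zeta)$. In direct mode, let $\bar K=\kappa=1$. In audited mode, let $\bar K=K(6T^2)$ and $\kappa=\bar K/\varepsilon$. Define*

$$T^\star=\kappa\Upsilon_b+\Big(\frac{\kappa^2\Upsilon_b^2H_b}{\alpha^2g}\Big)^{1/3}+\frac{\xi^2+\bar K(H_b+H_\star)+\varepsilon\zeta}{\alpha g\,\varepsilon}.$$

*With probability at least $1-\delta$, CERT spends $\widetilde O(T^\star)$ of the first $T$ steps on the baseline, and $R(T)=\widetilde O(\xi\sqrt T+\varepsilon T^\star)$. In particular,*

$$R(T)=\widetilde O\bigg(\xi\sqrt T+\frac{\xi^2+\zeta+\bar K(H_b+H_\star)}{\alpha g}+\Big(\frac{\bar K^2\Upsilon_b^2H_b}{\alpha^2g}\Big)^{1/3}+\bar K\Upsilon_b\bigg).$$

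The next lemma supplies the learners.

**Lemma 3.** *FOCUS (Zamir et al., 2026) yields learners with $K(u)=O(SA\log^2(2u))$, $\xi=\widetilde O(\sqrt{H_\star SA})$, and any one of the following:*

- *(a) $\zeta=\widetilde O(H_\star^2S^3A)$, with no prior knowledge;*
- *(b) $\zeta=\widetilde O((\Upsilon_b+1/g)S^2A)$, with no prior knowledge;*
- *(c) $\zeta=\widetilde O(HS^2A)$, when tuned with a number $H\ge H_\star$.*

*For the direct mode, the model-free algorithm UCB-AVG (Zhang and Xie, 2023) yields a learner with no prior knowledge, $O(SA)$ memory, $\xi=\widetilde O(S^5A^2(\Upsilon_b+1/g))$ and $\zeta=0$.*

For example, audited CERT with learner (a) uses no prior knowledge, satisfies (E) and (C) on every MDP, and under Asm. 1 has regret

$$\widetilde O\bigg(\sqrt{H_\star SAT}+\frac{H_bSA+H_\star^2S^3A}{\alpha g}+\Big(\frac{S^2A^2\Upsilon_b^2H_b}{\alpha^2g}\Big)^{1/3}+SA\Upsilon_b\bigg).$$

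With learner (b), every term of $T^\star$ is $\widetilde O(\Upsilon_bS^2A/(\alpha g)^2)$. Compared with (1), the $\sqrt T$ term disappears and $\Upsilon^2$ becomes $\Upsilon_b$, although $(g,h)$ is no longer given. With UCB-AVG, direct CERT is a model-free algorithm that satisfies (E) with $\widetilde O(\sqrt T)$ regret.

## 5 Lower Bound

**Theorem 3.** *There are numerical constants $c,\alpha_0>0$ with the following property. Let $2\le H\le B$ be integers, $\alpha\le\alpha_0$, $\delta\le1/50$ and $\Delta\in(0,1/4]$. There is an ergodic MDP $M_0$ with four states and two actions, and a baseline with gap $\Delta$, such that*

$$g=3/8,\qquad sp(h),\,sp(h^\star)\le H,\qquad D=O(H),\qquad\Upsilon_b\le11B.$$

*Every algorithm that satisfies (E) on all ergodic MDPs, or (C) on all ergodic MDPs, has on $M_0$, for every $T$,*

$$\mathbb ER(T)\ge c\,\Delta\min\Big\{T,\ \frac H\alpha+\Big(\frac{HB^2}{\alpha^2}\Big)^{1/3}+B\Big\}.$$

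Since $B$ is arbitrary while $D=O(H)$, the hitting time $\Upsilon_b$ in Thm. 2 cannot be replaced by any function of the diameter and the spans.

**Corollary 1.** *Let $H,B,\alpha,\delta$ be as in Thm. 3. Consider four-state, two-action problems with $g\ge1/4$, $sp(h),sp(h^\star)\le H$ and $\Upsilon_b\le11B$. Among algorithms that are conservative on every MDP, in the sense of (E), of (C), or of both, the minimax expected regret on this class is*

$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{HT}+\frac H\alpha+\Big(\frac{HB^2}{\alpha^2}\Big)^{1/3}+B\Big\}\Big).$$

The upper bound uses $H$ only to tune $\mathfrak B$, so safety does not depend on $H$ being correct. The third term dominates the second and fourth when $H/\sqrt\alpha\ll B\ll H/\alpha^2$. For $H=2$ and $B\approx1/\alpha$, the price of conservativeness is $\alpha^{-4/3}$, compared with $\alpha^{-1}$ in bandits.

## 6 Conclusion

Conservative exploration in average-reward MDPs needs neither ergodicity nor prior knowledge of the baseline's performance. Without that knowledge, the regret must depend on the baseline's hitting time, and we have identified this dependence up to logarithms.

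Two questions remain open. The first is the optimal dependence of the additive terms on $S$ and $A$, including whether (C) requires the factor $\bar K$. The second is whether the model-free guarantee, proved here for (E), extends to (C).

## References

- D. Aldous. Threshold limits for cover times. *J. Theoret. Probab.*, 1991.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- M. Crane and D. Iglehart. Simulating stable stochastic systems: III. *Oper. Res.*, 1975.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.
- D. Hsu, A. Kontorovich and C. Szepesvári. Mixing time estimation in reversible Markov chains from a single sample path. *NeurIPS*, 2015.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
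- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.
- R. Laroche, P. Trichelair and R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.
- D. Levin, Y. Peres and E. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- L. Lovász and P. Winkler. Exact mixing in an unknown Markov chain. *Electron. J. Combin.*, 1995.
- J. Propp and D. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 1998.
- P. Thomas, G. Theocharous and M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.
- A. Tuynman, R. Degenne and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS*, 2024.
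- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
- Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang and S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.
- Z. Zhang and Q. Xie. Sharper model-free reinforcement learning for average-reward Markov decision processes. *COLT*, 2023.

## A Baseline Evaluation with Uncertainties

This appendix proves Lem. 1.

**Length of a tour.** A tour contains passages from $o$ to each state and back. Hence $\mathbb E_o\tau_x\le\theta$ and $\mathbb E_x\tau_o\le\theta$ for all $x$, and $\Upsilon_b\le2\theta$.

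For the upper bound, meet the three stopping requirements in turn. Visiting all states takes expected time at most $(1+\ln S)\Upsilon_b$ by Matthews' bound (Levin et al., 2009, Thm. 11.2). Collecting reward $1$ takes expected time at most $(2+sp(h))/g\le2/g+\Upsilon_b$, by optional stopping and (2). Returning to $o$ takes expected time at most $\Upsilon_b$.

The expected reward of a tour is $g\theta$, so $g\theta\ge1$. With (2), this gives $H_b\le3g\theta$.

**Size of the fluctuations.** Shift $h$ so that $0\le h\le H_b-1$. Under $\pi_b$, the $\chi_i$ are martingale differences, and

$$\mathbb E[\chi_i^2\mid\text{past}]=\mathbb E[(h(s_{i+1})+r_i-g)^2\mid\text{past}]-h(s_i)^2.$$

The square inside the expectation is at most $h(s_{i+1})^2+(2H_b-1)r_i+g$. Over a tour the $h^2$ terms cancel, so $\mathbb E\sum_{i\le\tau}\chi_i^2\le2H_bg\theta$. Also $W_g\le sp(h)+2\max_{j\le\tau}|\sum_{i\le j}\chi_i|$. Doob's $L^2$ inequality now gives

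$$\sigma_g\le H_b+4\sqrt{2H_bg\theta}\le8\sqrt{H_bg\theta}.$$

**Tails.** For every integer $j\ge1$, we claim that

$$\mathbb P(\tau>5j\theta)\le2^{-j},\qquad\mathbb P(W_c>5j\sigma_c)\le2^{-j}.\tag{5}$$

The proof extends the submultiplicativity argument for cover times (see Aldous, 1991). Let $W$ be either $\tau$ or $W_c$, viewed as a function of a path. It is monotone under inclusion and subadditive under concatenation, and one step increases it by at most $1$.

Two consecutive tours contain a tour from $x$, started at the first visit to $x$. So a tour from any state has expected $W$ at most $2\mathbb EW$. By Markov's inequality, it has $W>4\mathbb EW$ with probability at most $1/2$.

Cut a tour into pieces, closing a piece as soon as its own $W$ exceeds $4\mathbb EW$. At each cut, the rest of the tour is an initial part of a tour from the current state. By the strong Markov property, $j$ pieces are closed with probability at most $2^{-j}$. If fewer are closed, then $W\le j(4\mathbb EW+1)$. This proves (5).

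**Concentration.** Suppose $\mathbb P(|Y|>5js)\le2^{-j}$ for all $j\ge1$. Comparison with a geometric variable gives $\mathbb E|Y|^n\le n!(10s)^n$. Apply Bernstein's inequality (Boucheron et al., 2013, Thm. 2.10) to $k$ independent copies. With probability at least $1-2e^{-L}$, their average differs from $\mathbb EY$ by at most

$$20s\sqrt{L/k}+10sL/k\le\beta s.$$

We use this for $S+4$ averages:

- the tour length in each of the two batches, with $s=\theta$;
- the mean-zero sum $\sum_{i\le\tau}(r_i-g)$ in the first batch, with $s=\sigma_g$;
- $W_{\hat g}$ and the $S$ sums defining $\hat z$, conditionally on the first batch, with $s=\sigma_{\hat g}$.

The total failure probability is at most $2(S+4)e^{-L}\le6Se^{-L}$. Outside this event, the claims about lengths hold and $|\hat g-g|\le\beta\sigma_g/\hat\theta$. Therefore

$$|\sigma_{\hat g}-\sigma_g|\le|\hat g-g|\,\theta\le\tfrac43\beta\sigma_g\le\sigma_g/3.$$

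It follows that $\sigma_g/2\le\hat\sigma\le5\sigma_g/3$, which gives both bounds on $\omega$.

By (2), the conditional mean of $\hat z(x)$ is $h(o)-h(x)+(g-\hat g)\mathbb E_o\tau_x$. Hence

$$|\hat z(x)-(h(o)-h(x))|\le\tfrac83\beta\sigma_g\le6\beta\hat\sigma.$$

So $H_b\le\hat H\le H_b+24\beta\hat\sigma\le H_b+40\beta\sigma_g$. ∎

## B Evaluation of the Selected Policies

This appendix proves Lem. 2. The argument is a ghost-sample comparison with a quadratic offset, in the spirit of Liang et al. (2015).

**Resets mix.** Let $m_0=\lceil8\hat\theta\rceil\ge6\theta$. Let $\Pi_0$ be the average of the first $m_0$ powers of the baseline kernel. Shifting a path from $x$ by $\tau_o$ steps changes the average of an indicator over $m_0$ steps by at most $\tau_o/m_0$. Thus

$$\|\Pi_0(x,\cdot)-\Pi_0(o,\cdot)\|_{TV}\le\theta/m_0\le1/6.$$

So $\Pi_0$ contracts total variation by a factor $1/3$. The rows of the reset kernel $\Pi_0^L$ are therefore within $e^{-L}$ of each other and of the baseline's stationary distribution $\nu$.

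**One segment.** For $x,x'\in[-1,1]$, let

$$\varphi(x,x')=\frac{x-x^2/4-x'}{36},\qquad F(x)=-\frac x{36}+\frac{2x^2}{1296}.$$

Then $|\varphi|\le1/16$ and $\varphi^2\le(4x^2+2x'^2)/1296$. Consequently

$$e^{\varphi(x,x')}\le1+\varphi+\varphi^2\le1+F(x')-F(x).\tag{6}$$

Let $\mathcal F_j$ be the joint real and ghost history at the end of segment $j$, and let $\mathcal G_j$ be the real history at that time. For $j>1$, let $\pi$ be the last rule used in segment $j-1$. Set $I_j=0$ if segment $j$ uses only $\pi$, and $I_j=1$ otherwise. For $j=1$, take $\pi=\pi_b$ and $I_1=1$. The switching bound gives $\sum_jI_j\le K$.

Construct virtual copies of both trajectories during segment $j$. Each agrees with its original until the first rule different from $\pi$ is selected. It then continues with $\pi$ using fresh randomness. Let $\tilde X_j$ and $\tilde X'_j$ be the resulting sums.

Given $\mathcal F_{j-1}$, each sum is generated by a reset followed by $\pi$ for an independent number $\ell_j$ of steps. Their marginal laws are therefore within $e^{-L}$ in total variation. Since $sp(F)\le1$, (6) gives

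$$\mathbb E\big[e^{\varphi(\tilde X_j/\ell,\tilde X_j'/\ell)}\mid\mathcal F_{j-1}\big]\le1+e^{-L}.$$

The virtual sums equal the true sums when $I_j=0$. In every case, the two values of $\varphi$ differ by at most $1/8$.

**All segments.** It follows that

$$Q_m=\exp\sum_{j\le m}\Big(\varphi(X_j/\ell,X_j'/\ell)-I_j/8-e^{-L}\Big),$$

stopped at the end of the round, is an $(\mathcal F_m)$-supermartingale. By the tower property, $\mathbb E[Q_m|\mathcal G_m]$ is a $(\mathcal G_m)$-supermartingale. By Ville's inequality, it stays below $e^L$ with probability at least $1-e^{-L}$.

For $j\le m$, the quantity $\mathbb E[X_j'|\mathcal G]$ is determined by the real history up to the end of segment $j$. It therefore equals $\mathbb E[X_j'|\mathcal G_m]$. Jensen's inequality and $me^{-L}\le ke^{-L}\le1$ now give

$$Z_m-\sum_{j\le m}\mathbb E[X_j'|\mathcal G]\le36\ell\,(L+K/8+1)\le72\ell(K+L)\le w/4.\qquad∎$$

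## C Regret Bound for CERT

We begin with a bound on how far rewards can drift from a gain.

**Lemma 4.** *Let $v:\mathcal S\to[0,H-1]$, $\eta\in(0,1]$, and let $f_i\in[-1,1]$ be observed at step $i$. Suppose $\mathbb E[f_i+v(s_{i+1})\mid\text{past}]\le v(s_i)$ on a predictable set of steps $\mathcal I$. If $\mathcal I\cap[1,t]$ consists of $u_t$ steps in $J_t$ intervals, then*

$$\exp\Big(\eta\sum_{i\le t,\ i\in\mathcal I}f_i-2\eta^2Hu_t-\eta HJ_t\Big)$$

*is bounded above by a nonnegative supermartingale starting at $1$.*

*Proof.* For $f\in[-1,1]$ and $v'\in[0,H-1]$,

$$e^{\eta f}(1+\eta v')\le(1+\eta f+\eta^2)(1+\eta v')\le1+\eta(f+v')+2\eta^2H.$$

Hence the product over $i\in\mathcal I\cap[1,t]$ of $e^{\eta f_i-2\eta^2H}\frac{1+\eta v(s_{i+1})}{1+\eta v(s_i)}$ is a supermartingale. On each interval, the ratios telescope to at least $e^{-\eta H}$. ∎

A *run* is the execution of one copy of $\mathfrak B$. Any run begun by time $T$ has $k\le k\hat\theta\le T$ and $4\le b\le T$. In audited mode it also has $w\le T$, since winning the previous round takes at least $w$ steps. Thus $\bar u+w\le6T^2$. So $O(\log^2T)$ runs begin by time $T$, and they all have $L\le\bar L$ and, in audited mode, $K\le\bar K$.

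**Lemma 5.** *Consider a round begun by time $T$ with a valid certificate and $\ell\ge L$. Let $Y_j$ be the sum of $g^\star-r_i$ over segment $j$. With probability at least $1-(2k+3)e^{-L}$, whenever the learner has played $u\le T$ steps and completed $m$ segments,*

$$\sum_{\text{learner steps}}(g^\star-r_i)\le\xi\sqrt u+\zeta+qH_\star u,\qquad m\le2qu+L,\tag{7}$$

$$\sum_{j\le m}Y_j^2/\ell\le\tfrac92\sum_{j\le m}Y_j+27mH_\star+9L\ell.\tag{8}$$

*Proof.* Each segment is truncated with probability $(1-q)^\ell\le e^{-L}$. Each reset can be coupled to a fresh sample from $\nu$ with error $e^{-L}$. Except with probability $2ke^{-L}$, the learner's observations therefore coincide with an interaction with the MDP $M_q$ that has rewards $r$ and kernel $(1-q)p+q\nu$. This MDP is communicating.

Let $V$ be the optimal value of $M$ with discount $1-q$. Then $(q\nu^\top V,V)$ solves the optimality equation of $M_q$. Normalize $\min h^\star=0$. Monotonicity of the discounted Bellman operator gives, as in Wei et al. (2020, Lem. 2),

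$$g^\star/q+h^\star-sp(h^\star)\le V\le g^\star/q+h^\star.$$

So $sp(V)\le2H_\star$, and the optimal gain of $M_q$ is at least $g^\star-qH_\star$. The rate of $\mathfrak B$ gives the first inequality in (7).

In the coupled process, each step ends a segment with probability $q$. So $e^{m-2qu}$ is a supermartingale, and Ville's inequality gives the second inequality in (7).

For (8), apply Lem. 4 to one segment with $f_i=r_i-g^\star$, $v=h^\star$ and $\eta=1/\ell$. This gives $\mathbb E[e^{-Y_j/\ell}\mid\text{past}]\le e^{3H_\star/\ell}$. For $|y|\le1$,

$$e^{-y/2+y^2/9}\le e^{-y/2}\cosh(y/2)=(1+e^{-y})/2.$$

Hence $\exp\sum_{j\le m}\big(-\frac{Y_j}{2\ell}+\frac{Y_j^2}{9\ell^2}-\frac{3H_\star}{\ell}\big)$ is a supermartingale. Ville's inequality gives (8). ∎

Since $\mathbb E_x\tau_o\le\theta$, iterating Markov's inequality shows that the return to $o$ in line 1 takes at most $4L\theta\le k\theta$ steps, except with probability $e^{-L}$.

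Let $\mathcal E$ be the event that these return bounds hold, all certificates are valid, and every run begun by time $T$ satisfies its guarantee. That guarantee is Lem. 5 in audited mode and the rate of $\mathfrak B$ in direct mode. By (4), $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Lemma 6.** *Let $\bar\kappa=1$ in direct mode and $\bar\kappa=\bar L(\bar K+\bar L)/\varepsilon$ in audited mode. There is a numerical constant $C$ such that, on $\mathcal E$, a phase does not end by time $T$ if*

$$\omega\le\min\{\varepsilon/8,\,g/3\},\qquad k\ge C\bar\kappa,\qquad b\ge C\big(\bar\kappa(\hat H+H_\star)+\xi^2/\varepsilon+\zeta\big).\tag{9}$$

*Proof.* The test in line 3 passes. Let $d=g^\star-\rho\le1$. Then $d\ge\Delta+\alpha g/2-2\omega\ge\varepsilon/4$.

In direct mode, the learner's sum after $u$ steps is at least

$$du-\xi\sqrt u-\zeta\ge-\xi^2/\varepsilon-\zeta\ge-b/2,$$

so the run does not stop.

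In audited mode, $w\ge C\bar\kappa H_\star$. For $C$ large, this gives

$$\ell\ge\frac{w}{600(K+L)}\ge L,\qquad31qH_\star\le d/8.$$

Since $X_j=d\ell_j-Y_j$, we have $X_j^2/(4\ell)\le d\ell_j/2+Y_j^2/(2\ell)$. Let $u=\sum_{j\le m}\ell_j$. Applying (8) and then (7),

$$\begin{aligned}Z_m&\ge\tfrac12du-\tfrac{13}4\sum_{j\le m}Y_j-\tfrac{27}2mH_\star-\tfrac92L\ell\\&\ge\big(\tfrac12d-31qH_\star\big)u-4\xi\sqrt u-4\zeta-14LH_\star-\tfrac92L\ell.\end{aligned}$$

Now $4\xi\sqrt u\le du/8+32\xi^2/d$ and $L\ell\le w/300$. With (9), this yields

$$Z_m\ge du/4-w/4.$$

So the score never falls below $-w/4$, and it is at least $2w$ once $u\ge36w/\varepsilon$.

Neither remaining stopping rule can end the round earlier. First, $\bar u\ge36w/\varepsilon$, because $\alpha\hat g\le2\varepsilon$. Second, $N\ge C\bar\kappa/8\ge2L$, so after $N$ segments (7) gives

$$u\ge\frac{N-L}{2q}\ge\frac{N\ell}{4L}\ge\frac{36w}{\varepsilon}$$

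for $C$ large. Every round that ends by time $T$ is therefore won. ∎

**Proof of Theorem 2.** We work on $\mathcal E$.

*Baseline steps.* By Lem. 1, a certificate completed by time $T$ satisfies

$$\omega=O\Big(\sqrt{\frac{H_bg\bar L}{k\theta}}\Big),\qquad\hat H=O\Big(H_b+\theta\sqrt{\frac{H_bg\bar L}{k\theta}}\Big).$$

Once $\omega\le g/3$, it also satisfies $b\ge\alpha gk\theta/8$. Thus (9) holds when $k\theta$ exceeds a polylogarithmic multiple of

$$\kappa\theta+\Big(\frac{\kappa^2\theta^2H_b}{\alpha^2g}\Big)^{1/3}+\frac{H_bg}{\varepsilon^2}+\frac{H_b}g+\frac{\kappa(H_b+H_\star)+\xi^2/\varepsilon+\zeta}{\alpha g}.$$

The third and fourth terms are at most $H_b/(\alpha g\varepsilon)$. In the first two, substitute $\theta=\widetilde O(\Upsilon_b+1/g)$. The contributions of $1/g$ are at most $\kappa H_b/(\alpha g)$. The whole expression is therefore $\widetilde O(T^\star)$.

By Lem. 6, every phase begun by time $T$ has $k\theta=\widetilde O(T^\star)$. Line 1 takes at most $4k\theta$ steps, and the resets of one round take $O(kL\theta)$ steps. The total number of baseline steps is thus $T_b=\widetilde O(T^\star)$.

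*Regret on learner steps.* In every round with at least one segment, $\hat g\ge2g/3$ and $\ell\ge w/(600(K+L))$. Hence

$$qu\le q(\bar u+\ell)=\widetilde O\big(\bar K/(\alpha g)\big).$$

Sum (7), or the rate of $\mathfrak B$ in direct mode, over the $O(\log^2T)$ runs. The regret on learner steps is $\widetilde O(\xi\sqrt T+\zeta+\bar KH_\star/(\alpha g))$. By (7), the baseline steps form $J=\widetilde O(\bar K/(\alpha g))$ intervals.

*Regret on baseline steps.* Apply Lem. 4 with $f_i=g-r_i$, $v=\max h-h$ and $\eta=\varepsilon/H_b$. With probability at least $1-\delta/2$, the regret on baseline steps is at most

$$\Delta T_b+2\varepsilon T_b+H_bJ+H_b\ln(2/\delta)/\varepsilon.$$

Since $\max\{\Delta,\alpha g\}\le\varepsilon$, the two contributions sum to $\widetilde O(\xi\sqrt T+\varepsilon T^\star)$. The last bound in the theorem follows from $\varepsilon\le1$ and $\varepsilon\kappa\le\bar K$. ∎

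## D Base Learners

This appendix proves Lem. 3. We use two existing results. Both concern weakly communicating MDPs with known rewards in $[0,1]$ and a given horizon $u$, and both hold with high probability.

- **FOCUS** (Zamir et al., 2026, Lem. 3.2, Thm. 3.3 and Lem. 3.4). Let $s$ be the span of the optimal value with discount $1-1/u$. With a clipping level $\bar H\ge\max\{1,s\}$, the regret is $\widetilde O(\sqrt{sSAu}+\bar HS^2A)$. The policy changes only when a visit count reaches a power of two.
- **UCB-AVG** (Zhang and Xie, 2023). Given $sp(h^\star)$, the regret is $\widetilde O(S^5A^2sp(h^\star)\sqrt u)$ and the memory is $O(SA)$.

As in the proof of Lem. 5, $s$ is at most twice the span of any solution of the optimality equation.

**Unknown rewards.** After a step with reward $r$ and next state $s'$, insert a virtual step in state $(s',z)$, where $z\sim\mathrm{Bernoulli}(r)$. This state pays $z$ and leads to $s'$ under every action. The original states pay zero.

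The simulated MDP has $3S$ states and known rewards, and it is weakly communicating. Its optimal gain is half the original one. A solution of the original optimality equation extends to it with span larger by at most $1$. Rounding changes the total reward by $\widetilde O(\sqrt u)$, and a policy restricts to a decision rule on $\mathcal S$.

**Unknown horizon.** Restart on blocks of length $1,2,4,\dots$, with summable failure probabilities. Apply Lem. 4 and a union bound to the suffixes of a block of length $u$. Every suffix then has regret at least $-\widetilde O(\sqrt{H_\star u}+H_\star)$. The bound for the block thus extends to all its prefixes. For FOCUS, this construction gives $K(u)=O(SA\log^2(2u))$.

**Tuning.** Any $\bar H\ge6H_\star$ is admissible for FOCUS. For (c), take $\bar H=6H$. For (b), take $\bar H=24\hat\theta$, which is admissible because $H_\star\le1+\Upsilon_b\le4\hat\theta$.

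For (a), follow Zamir et al. and take $\bar H=\max\{1,\sqrt{u/(S^3A)}\}$. Blocks where this is inadmissible have total length $O(H_\star^2S^3A)$. On the others, $\bar HS^2A=\sqrt{SAu}$.

For UCB-AVG, (2) shows that the simulated MDP has optimal bias span at most $1+\Upsilon_b\le4\hat\theta$. Add one unreachable state with reward zero. It moves to a state of maximal bias with probability $g^\star/(8\hat\theta)$ and otherwise stays put. This changes no observation and makes the span exactly $4\hat\theta$, a known number. The bound on $\theta$ in Lem. 1 completes the proof. ∎

## E Proof of the Lower Bound

**Construction.** The states are $(y,z)\in\{+,-\}\times\{0,1\}$, with $o=(+,0)$. The baseline always plays $a_b$, which pays $(1+z)/4$. Under $a_b$, two independent updates occur at each step:

- with probability $1/H$, $z$ is redrawn from $\mathrm{Bernoulli}(p_y)$, using the current $y$;
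- with probability $1/B$, $y$ is redrawn uniformly.

The other action $a_e$ is identical to $a_b$ except as shown below, where $\eta\in(0,1/4]$.

| MDP | Parameters | Effect of $a_e$ |
|---|---|---|
| $M_0$ | $p_\pm=\frac12$ | At each $(y,1)$, it pays $\frac12+2\Delta$ and moves like $a_b$ from $(-y,1)$. |
| $M_\times$ | $p_\pm=\frac12$ | At each $(y,1)$, it acts like $a_b$ at $(y,0)$. |
| $M_y$, $y\in\{+,-\}$ | $p_y=\frac12$, $p_{-y}=\frac12-\eta$ | At $(y,1)$ only, it acts like $a_b$ at $(-y,1)$. |

All transition probabilities are positive, so these MDPs are ergodic. In $M_0$,

$$g=3/8,\qquad g^\star=3/8+\Delta,\qquad sp(h)=H/4,\qquad sp(h^\star)=(1/4+2\Delta)H.$$

After $B$ baseline steps from any state of $M_0$, each state has probability at least $((1-1/e)/2)^2\ge1/11$. So $\Upsilon_b\le11B$.

To reach $(y,z)$ in $M_0$, play $a_e$ at $(-y,1)$ and $a_b$ elsewhere. With probability bounded below, the next $2H$ steps contain no redraw of the first coordinate and exactly two redraws of the second, first to $1$ and then to $z$. So $D=O(H)$.

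Call a use of $a_e$ at a state with $z=1$ a *trial*. In $M_0$, $\mathbb P(z_i=1)\le1/2$ under every algorithm. Hence

$$g^\star-\mathbb Er_i\ge2\Delta\big(1/2-\mathbb P(\text{trial at step }i)\big)\ge0.$$

It follows that

$$\mathbb P_{M_0}(\text{a trial occurs by time }t)\le1/4\quad\Rightarrow\quad\mathbb ER(T)\ge\tfrac\Delta2\min\{t,T\}.\tag{10}$$

**Cost of a trial in the alternatives.** In $M_\times$ or $M_y$, call a state $x$ *risky* if $a_e$ at $x$ acts like $a_b$ at a different state $\bar x$. A risky trial is a trial at such a state. Let $v_n$ be the baseline's $n$-step value function. Telescoping shows that, for any algorithm or fixed sequence of rules,

$$V_n^b-\mathbb E\sum_{i\le n}r_i=\mathbb E\sum_{i\le n}\mathbf 1\{\text{risky trial at }i\}\,\big(v_{n-i+1}(s_i)-v_{n-i+1}(\bar s_i)\big).\tag{11}$$

Couple two baseline runs so that they share their redraws. In $M_\times$, this gives

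$$v_n(x)-v_n(\bar x)=\tfrac14\sum_{j=0}^{n-1}(1-1/H)^j.$$

In $M_y$, it gives

$$v_n(x)-v_n(\bar x)\ge\tfrac\eta4\sum_{j=0}^{n-1}(1-1/B)^j\big(1-(1-1/H)^j\big).$$

These differences are nonnegative. They are at least $\Gamma$ for $n\ge t_1$, where $(t_1,\Gamma)=(H,H/8)$ in $M_\times$ and $(t_1,\Gamma)=(2B,\eta B/128)$ in $M_y$.

**Claim.** *There is a numerical $\lambda_0>0$ such that, if $\lambda:=\alpha(t+t_1)/\Gamma\le\lambda_0$, then a risky trial occurs by time $t$ with probability at most $1/20$.*

Under (E), apply (11) with $n=t+t_1$. The expected number of risky trials by time $t$ is at most $\lambda$, which proves the claim.

Under (C), the same argument applies to the ghost. With probability at least $1-\delta$, its conditional expected number of risky trials by time $t$ is at most $\lambda$. We now transfer this to the real trajectory.

Set $t_{(+,1)}=1+\lfloor H/100\rfloor$ and $t_{(-,1)}=1+\lfloor B/100\rfloor$. The baseline visits a risky state $x$ by time $t_x$ with probability at most $1/100$. At each later time, it occupies $x$ with probability at least $c_0:=(1-e^{-1/100})^2/8$.

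The ghost can be coupled with the baseline until its first risky trial. For $\lambda\le c_0/2$ and $t_x<i\le t$, it therefore occupies $x$ with conditional probability at least $c_0/2$. So with probability at least $1-\delta$,

$$\sum_{i\le t}\ \sum_{x\text{ risky}:\ t_x<i}\pi_i(a_e|x)\le2\lambda/c_0.\tag{12}$$

The rule $\pi_i$ is fixed before $a_i$ is drawn. Count the real risky trials at steps $i>t_{s_i}$ for which the partial sum in (12), through step $i$, is at most $2\lambda/c_0$. Their expected number is at most $2\lambda/c_0$. The real trajectory also follows the baseline chain until its first risky trial. The probability in the claim is thus at most $\delta+2/100+2\lambda/c_0$, which is at most $1/20$ for small $\lambda_0$.

**Three waiting times.** We verify the hypothesis of (10) for three values of $t$. Here $c_1$ is a small numerical constant, and $\alpha_0$ is chosen small relative to it.

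1. Let $t=\lfloor c_1H/\alpha\rfloor$. The MDPs $M_0$ and $M_\times$ agree until the first trial, and $\lambda\le8(c_1+\alpha)$. The probability in (10) is at most $1/20$.

2. Let $t=\lfloor B/5\rfloor$ and $\eta=1/4$, so that $\lambda=O(\alpha)$ in $M_+$. The MDPs $M_0$ and $M_+$ agree until the first trial or the first redraw of $y$. The probability in (10) is at most $1/20+1/5$.

3. Let $t=\lfloor c_1(HB^2/\alpha^2)^{1/3}\rfloor$. We may assume $t\ge B$, since otherwise the previous cases cover this term. Take $\eta=\frac1{20}\sqrt{H/t}$. In both $M_+$ and $M_-$,
$$\lambda=O\big(\alpha t^{3/2}/(B\sqrt H)\big)=O(c_1^{3/2}).$$
Stop the history at time $t$ or when the first trial is chosen. By convexity of relative entropy, the stopped laws under $M_0$ and $M_y$ have divergence at most
$$(t/H)\,\mathrm{kl}\big(\tfrac12,\tfrac12-\eta\big)\le4t\eta^2/H=1/100.$$
By Pinsker's inequality and the claim, the first trial in $M_0$ occurs by time $t$ at $(y,1)$ with probability at most $1/20+\sqrt2/20$. The sum over both values of $y$ is below $1/4$.

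Taking the largest of the three times in (10) proves Thm. 3. ∎

**Proof of Corollary 1.** For the upper bound, use audited CERT with learner (c), tuned with $H+1$, and confidence $\min\{\delta,1/T\}$.

For the lower bound, Thm. 3 with $\Delta=1/4$ gives every term except $\sqrt{HT}$. It also gives $\Omega(T)$ when $T<2H$, so assume $T\ge2H$.

Let $\eta=\frac1{20}\sqrt{H/T}$. Form two MDPs from $M_0$ in which a trial pays $1/2$ and any redraw of $z$ during a trial uses $\mathrm{Bernoulli}(1/2\pm\eta)$. Both belong to the class. In each,

$$h^\star(y,1)-h^\star(y,0)\in[H/4,H/3],$$

so the wrong action at $z=1$ has Bellman gap at least $\eta/4$. The initial state minimizes $h^\star$, so the expected regret is at least the expected sum of these gaps.

In the MDP with sign $+$, the expected number of steps with $z=1$ is at least $(T-H)/2\ge T/4$. The two laws of the history have divergence at most $10T\eta^2/H$, and hence total variation at most $1/8$. The wrong actions in the two MDPs are opposite. Their expected regrets therefore sum to at least

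$$\frac\eta4\Big(\frac T4-\frac T8\Big)=\Omega(\sqrt{HT}).\qquad∎$$
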